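# Sharp Limits on the Advantage of Certified Neural Network Controllers for Linear Plants with Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a neural network controller certified by the dissipativity inequality of Junnarkar, Arcak and Seiler can improve on linear time-invariant (LTI) controllers of unrestricted order. The setting is discrete time, with slope-restricted activations, an uncertain design model, a linear training model, i.i.d. noise, and steady-state quadratic cost. First, every certified network is converted into an LTI controller with the same guarantee. Up to an arbitrarily small error, the cost grows by at most the Fisher information of the normalized noise. Networks therefore never help under Gaussian noise, and no other noise law has this property. Second, for state feedback with a scalar disturbance, no uncertainty, and a strictly feasible gain bound, the optimal cost over all certified networks is identified in the limit of fast sampling. Finally, for every noise law of finite variance, we find exactly which relaxations of cost and gain allow LTI controllers to match certified networks on all plants, under both state feedback and output feedback.

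## 1 Introduction

Neural network controllers can be trained under hard closed-loop constraints. Gu et al. (2022) impose stability through a linear matrix inequality (LMI), and Junnarkar, Arcak and Seiler (2024) impose dissipativity for uncertain plants. Such a constraint never requires a network, since a certified controller stays certified when its activations are replaced by zero. The case for a network rests on reward. In one experiment of the latter paper, the certified network has a tenth of the cost of an LTI controller with the same guarantee.

The experiments there combine several possible causes of improvement: nonlinear dynamics, non-quadratic or transient rewards, fixed controller order, and non-Gaussian randomness. We ask what advantage remains when only the last is present, and how large it can be.

One body of work shows that linear controllers suffice for worst-case objectives. Khargonekar and Poolla (1986) treat nonlinear controllers in $\mathcal H_\infty$ problems, and Shamma and Dahleh (1991) remove time variation by averaging. Minimizing an average cost under a gain bound is a different problem. Its LTI solution is generally irrational (Megretski, 1994; Malik et al., 2024).

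A second body of work exhibits benefits of nonlinearity. Hassibi and Kailath (1997) show that the best finite-horizon estimator under an energy gain bound is nonlinear, even for Gaussian noise. Calafiore and El Ghaoui (2026) prove that a ReLU controller beats all admissible LTI controllers on a scalar plant with hard input bounds.

In this paper, we obtain three results.

1. A certified network of any size can be replaced by a certified LTI controller, at a price that depends only on the noise law (Theorem 1).
2. For rapidly sampled state-feedback plants with a scalar disturbance, no uncertainty, and a strictly feasible gain bound, the optimal network cost converges to the value of a convex problem (Theorem 2). In this problem a nonlinear feature of the noise is charged for its *root-mean-square* slope, although the LMI covers worst-case slopes. An explicit ReLU chain approaches the optimum.
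3. The prices in Theorem 1 are exactly the best ones that hold uniformly over plants (Theorem 3).

Compared to Calafiore and El Ghaoui (2026), who separate the two classes on a particular plant, we give bounds for all plants in our setting, together with matching examples that have no input constraints. Compared to Hassibi and Kailath (1997), we reach the opposite conclusion for Gaussian noise. The reason is that the LMI also certifies *incremental* dissipativity, a property used by Revay, Wang and Manchester (2024).

The probabilistic tools are classical. They are statistical linearization (Bussgang, 1952), integration by parts (Stein, 1986), the Cramér–Rao argument, and projection onto sums of functions of independent variables (Hájek, 1968).

Section 2 defines the problem. Section 3 constructs LTI controllers from networks. Section 4 solves the fast-sampling problem. Section 5 proves sharpness and gives examples.

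### 1.1 Notation

The scalar random variable $\xi$ has law $\mu$, mean zero and variance one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random vector, and $\|h\|$ for $\|h(\xi)\|$. A superscript $+$ denotes the next time step. Positive constants $c,C,\varepsilon$ may change between lines.

Let $\mathcal F$ be the space of $C^1$ functions on $\mathbb R$ with bounded derivative. Let $\mathcal F_0$ consist of the smooth functions with compactly supported derivative. By cutting off and mollifying $h'$, one sees that $\mathcal F_0$ is dense in $\mathcal F$ for $\|h\|+\|h'\|$.

## 2 Problem Setup

The design model is

$$x_p^+=Ax_p+B_ww_p+B_dd+B_uu. \tag{1}$$

Its uncertainty input $v_p$, performance output $e$ and measurement $y$ are linear in $(x_p,w_p,d,u)$, and $y$ does not involve $u$. The uncertainty $w_p=\Delta_p(v_p)$ satisfies a static integral quadratic constraint with a fixed quadratic form $M(v_p,w_p)$. The supply rate $s(d,e)$ is a quadratic form with $s(0,e)\le0$. A gain bound corresponds to $s_\gamma=\gamma^2|d|^2-|e|^2$.

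### 2.1 Certified Controllers

The controller is a recurrent implicit neural network with parameter matrix $\theta$:

$$\begin{bmatrix}x_k^+\\ v_k\\ u\end{bmatrix}=\theta\begin{bmatrix}x_k\\ w_k\\ y\end{bmatrix},\qquad w_{k,i}=\phi_i(v_{k,i}). \tag{2}$$

Each $\phi_i$ may be any function that vanishes at zero and is slope-restricted in $[0,1]$. Let $D$ be the block of $\theta$ from $w_k$ to $v_k$, and let $x=(x_p,x_k)$.

We call the controller *certified for $s$* if there are a positive definite quadratic form $S$, a diagonal $\Lambda\succ0$ and $\varepsilon>0$ such that

$$\Lambda D+D^\top\Lambda-2\Lambda\prec0 \tag{3}$$

and, for all values of the independent variables $(x,w_p,w_k,d)$,

$$S(x^+)-S(x)+M(v_p,w_p)+2w_k^\top\Lambda(v_k-w_k)\le s(d,e)-\varepsilon|x|^2. \tag{4}$$

These are the well-posedness condition and the dissipativity LMI of Junnarkar, Arcak and Seiler (2024), written in discrete time and with a stability margin. LTI controllers are those without neurons.

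### 2.2 Training Model and Cost

The training model is (1) with $\Delta_p$ set to a fixed LTI member of the uncertainty class. Precisely, this member has a state $x_\Delta$, possibly empty, and a positive definite quadratic form $S_\Delta$ with

$$S_\Delta(x_\Delta^+)-S_\Delta(x_\Delta)\le M(v_p,w_p)-\varepsilon|x_\Delta|^2. \tag{5}$$

We assume that the training model is well-posed and has no feedthrough from $u$ to $y$.

During training $d_t=\omega_t$, where all coordinates $\omega_{t,j}$, $t\in\mathbb Z$, are independent with law $\mu$. For an output $z$ linear in $(x_p,x_\Delta,d,u)$, the cost of a controller $K$ is

$$J(K)=\lim_{t\to\infty}\mathbb E|z_t|^2 .$$

Let $J_{\rm NN}(s)$ and $J_{\rm LTI}(s)$ be the infima over certified networks and certified LTI controllers of all finite sizes, with $\inf\emptyset=\infty$. We abbreviate the argument $s_\gamma$ to $\gamma$.

A *plant* consists of the design model, the training model and $z$. It is a *state-feedback plant* if $y=x_p$ and some matrix $B^-$ satisfies $B^-B_d=I$ and $B^-B_w=0$. Without uncertainty, the latter condition says that $B_d$ has full column rank.

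For diagonal $0\preceq\Gamma\preceq I$, let $K_\Gamma$ be the linear controller obtained by replacing $\phi$ with $\Gamma$.

**Lemma 1.** *Let $K$ be certified.*

*(i) The controllers $K$ and $K_\Gamma$ are well-posed. The $K_\Gamma$ have uniformly bounded matrices and satisfy (4) without the $\Lambda$ term. At $d=0$, their training loops are uniform contractions in the norm $(S+S_\Delta)^{1/2}$.*

*(ii) The training loop of $K$ has a stationary $L^2$ solution whose state depends only on past noise, and $J(K)=\mathbb E|z_0|^2$ for this solution.*

*(iii) The activations can be made smooth with an arbitrarily small change in $J(K)$ and no change in the certificate.*

**Proof.** If $w=\Gamma v$, then $w^\top\Lambda(v-w)\ge0$. Hence (3) makes $I-\Gamma D$ invertible, and the inverses are bounded by compactness. Taking $\Gamma$ to consist of difference quotients shows that $w\mapsto w-\phi(Dw+v)$ is bi-Lipschitz for each $v$. It is therefore a bijection, by invariance of domain. Dropping the nonnegative $\Lambda$ term in (4) and adding (5) proves (i).

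Differences of trajectories of $K$ obey the loop with time-varying $K_\Gamma$. The closed-loop map is thus contractive in the state and Lipschitz in $d$. Starting it in the remote past gives (ii).

For (iii), mollify each $\phi_i$ and subtract its value at zero. This changes the closed-loop maps by a uniformly small amount, and contraction gives the same for trajectories. ∎

For smooth activations, derivatives of the stationary solution with respect to the noise obey the loop with controllers $K_{\Gamma_t}$, where $\Gamma_t=\operatorname{diag}\phi_i'(v_{k,i}(t))$. We call this the *variational loop*. By Lemma 1, derivatives at time $t$ with respect to $\omega_0$ are bounded by $Ce^{-ct}$.

### 2.3 Stein Pairs

We call $\rho,\tau\in L^2(\mu)$ a *Stein pair* if

$$\mathbb E\tau(\xi)=1,\qquad \mathbb E[\rho(\xi)h(\xi)]=\mathbb E[\tau(\xi)h'(\xi)]\quad\text{for all }h\in\mathcal F. \tag{6}$$

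This implies $\mathbb E\rho=0$ and $\mathbb E[\rho\,\xi]=1$. When $\rho(\xi)=\xi$, the function $\tau$ is the usual Stein kernel.

The Fisher information $\mathcal I(\mu)\in[1,\infty]$ is the least constant such that $(\mathbb Eh')^2\le\mathcal I(\mu)\|h\|^2$ on $\mathcal F$. This variational definition agrees with the usual one (Huber, 1981, Chapter 4). If $\mathcal I(\mu)<\infty$, the Riesz representation theorem gives a Stein pair $(\rho,1)$ with $\|\rho\|^2=\mathcal I(\mu)$.

The next lemma describes all attainable bounds on the norms of a Stein pair. A related Hilbert space argument for Stein kernels appears in Courtade, Fathi and Pananjady (2019).

**Lemma 2.** *Let $\alpha,\beta>0$. A Stein pair with $\|\rho\|\le\alpha$ and $\|\tau\|\le\beta$ exists if and only if*

$$\alpha\|\xi-h(\xi)\|+\beta\|h'\|\ge1\quad\text{for all }h\in\mathcal F. \tag{7}$$

**Proof.** Necessity follows from $1=\mathbb E[\rho(\xi-h)]+\mathbb E[\tau h']$.

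For sufficiency, give $L^2(\mu)^2$ the norm $\alpha\|f\|+\beta\|g\|$. By (7) and homogeneity, the map $(a\xi-h,h')\mapsto a$, for $a\in\mathbb R$ and $h\in\mathcal F$, is a well-defined linear functional of norm at most one. The Hahn–Banach theorem gives $\rho,\tau$ with the required norms and

$$\mathbb E[\rho\,(a\xi-h)]+\mathbb E[\tau h']=a.$$

Taking $a=0$, and then $a=1$ with $h(\xi)=\xi$, gives (6). ∎

## 3 Linearization of Certified Controllers

Averaging the weights $\Gamma_t$ would lose their correlation with the state. We instead build a linear controller that stores the fluctuations of the variational loop around its mean.

**Theorem 1.** *Let $(\rho,\tau)$ be a Stein pair and let $K$ be certified for $s$. Suppose that either*

*(a) $\tau=1$ and $s'=s$, or*

*(b) the plant is a state-feedback plant, $s=s_\gamma$, and $s'=s_{\|\tau\|\gamma}$.*

*Then for every $\delta>0$ there is an LTI controller $K_L$, certified for $s'$ on the same design model, with*

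$$J(K_L)\le\|\rho\|^2J(K)+\delta .$$

*With the other data fixed, its order is $O(\log(1/\delta))$ as $\delta\to0$.*

**Proof.** By Lemma 1(iii), assume that the activations are smooth.

*Construction.* Let $H$ be the $L^2$ space of the sequence $\omega$. Let $U$ be the unitary operator on $H$ that replaces each $\omega_t$ by $\omega_{t-1}$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace $H_T$ containing the constants, to be chosen below. Both operators act componentwise on vectors.

The state of $K_L$ is a pair $(\tilde x,\chi)$ of vectors with entries in $H_T$. Here $\tilde x=(\tilde x_p,\tilde x_\Delta)$ is a mean-zero state for a copy of the training model, and $\chi$ is a state for (2). For now, let the controller also read $d$. Given deterministic vectors $y$ and $d$, it performs four steps.

1. Set $\tilde d_j=(\tau(\omega_{0,j})-1)d_j$. Compute the measurement $\tilde y$ of the copy from $(\tilde x,\tilde d)$.
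2. For each $\omega$, apply $K_{\Gamma_0(\omega)}$ to the state $\chi$ and the measurement $y+\tilde y$. Call the next state $\chi'$ and the control $\mathbf u$.
3. Output $u=\mathbb E\mathbf u$. Advance the copy with inputs $\tilde d$ and $\tilde u=\mathbf u-u$, obtaining $\tilde x'$.
4. Store $(\Pi U\tilde x',\Pi U\chi')$.

In a basis of $H_T$, this is a deterministic finite-dimensional LTI system.

In case (a), $\tilde d=0$, so $d$ is not used. In case (b), $d$ enters only the update of the state $\zeta=(\tilde x,\chi)$, through a term $Ed$. Since $d=B^-(x_p^+-Ax_p-B_uu)$, the variable $\zeta-EB^-x_p$ obeys a recursion driven by $y$ alone. Using it as the controller state is an invertible change of closed-loop coordinates, which preserves certification and cost.

*Certificate.* Consider the positive definite quadratic form

$$V=\mathbb E\,S(x_p+\tilde x_p,\chi)+\mathbb E\,S_\Delta(\tilde x_\Delta).$$

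Fix any closed-loop state and any $(w_p,d)$. For each $\omega$, the sums of the signals of the design model and of the copy satisfy the design equations in feedback with $K_{\Gamma_0(\omega)}$. Apply Lemma 1(i) to these sums and (5) to the copy, add, and take expectations.

Every signal of the copy has mean zero, so the cross terms in $M$ and $s$ vanish. The two terms $\mathbb EM(\tilde v_p,\tilde w_p)$ cancel. Step 4 does not increase $V$, because $\Pi U$ is a contraction of $H$ that fixes constants. Therefore

$$V^+-V+M(v_p,w_p)\le s(d,e)+\mathbb E\,s(\tilde d,\tilde e)-\varepsilon\big(|x_p|^2+\|\tilde x\|^2+\|\chi\|^2\big).$$

In case (a), $\mathbb Es(0,\tilde e)\le0$. In case (b), $\mathbb Es_\gamma(\tilde d,\tilde e)\le\gamma^2(\|\tau\|^2-1)|d|^2$. Thus $K_L$ is certified for $s'$.

*Cost.* Connect $K_L$ to the training model and apply a unit impulse in disturbance channel $j$ at time zero. Let $\mathbf x_t$ be the stationary state of the original nonlinear training loop. If $\Pi$ is omitted, induction shows that the summed state at time $t$ is

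$$U^t\Big[\tau(\omega_{0,j})\,\frac{\partial\mathbf x_t}{\partial\omega_{0,j}}\Big].$$

Let $H_T$ be spanned by the constants and the entries of these vectors, for all $j$ and $t\le T$. Its dimension is $O(T)$, and $\Pi$ has no effect up to time $T$.

Let $G_{t,j}$ be the impulse response at $z$. Applying (6) conditionally on all coordinates except $\omega_{0,j}$ gives, for $t\le T$,

$$G_{t,j}=\mathbb E\Big[\tau(\omega_{0,j})\frac{\partial z_t}{\partial\omega_{0,j}}\Big]=\mathbb E[\rho(\omega_{0,j})z_t]=\mathbb E[\rho(\omega_{-t,j})z_0].$$

The variables $\rho(\omega_{-t,j})$ are orthogonal and have norm $\|\rho\|$. Bessel's inequality gives

$$\sum_{t\le T}\sum_j|G_{t,j}|^2\le\|\rho\|^2J(K).$$

By Lemma 1(i) and contractivity of $\Pi U$, we also have $|G_{t,j}|\le Ce^{-ct}$, with constants independent of $T$ and of the smoothing. Since $J(K_L)=\sum_{t,j}|G_{t,j}|^2$, a choice $T=O(\log(1/\delta))$ completes the proof. ∎

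## 4 Optimal Networks under Fast Sampling

In this section $d$ is scalar, $B_d\ne0$, there is no uncertainty, and $x$ denotes the plant state. We sample a fixed continuous-time plant by the Euler scheme with step $\eta$:

$$\begin{aligned}x^+&=x+\eta(Ax+B_uu)+\sqrt\eta\,B_dd,&y&=x,\\ e&=\sqrt\eta\,(C_ex+D_eu),&z&=C_zx+D_zu.\end{aligned} \tag{8}$$

Write $J^\eta_{\rm NN}$ for the optimal network cost of (8).

### 4.1 The Limit Problem

A *feature design* consists of an extended state $X=(x,\chi)$ of any finite dimension, matrices $F$ and $A_\chi$, and a vector $h$ of mean-zero functions in $\mathcal F$. Define

$$\mathcal AX=\begin{bmatrix}Ax+B_uFX\\ A_\chi X\end{bmatrix},\qquad b(\xi)=\begin{bmatrix}B_d\xi\\ h(\xi)\end{bmatrix},\qquad \Sigma=\mathbb E[bb^\top],\qquad G=\mathbb E[b'b'^\top].$$

Let $\mathcal C_eX=C_ex+D_eFX$ and $\mathcal C_zX=C_zx+D_zFX$. The design describes the control $u=FX$ and the loop

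$$X^+=X+\eta\mathcal AX+\sqrt\eta\,b(d). \tag{9}$$

Taking the infimum over designs with $\mathcal A$ Hurwitz, set

$$J_*(\gamma)=\inf\Big\{\|\mathcal C_z(\lambda I-\mathcal A)^{-1}\Sigma^{1/2}\|_{\mathcal H_2}^2\ :\ \|\mathcal C_e(\lambda I-\mathcal A)^{-1}G^{1/2}\|_{\mathcal H_\infty}<\gamma\Big\}. \tag{10}$$

The responses of $(x,u)$, as functions of $(\lambda,\xi)$, range over an affine set, and (10) is convex in these responses. For linear $h$ we have $\Sigma=G$, which gives the classical mixed $\mathcal H_2/\mathcal H_\infty$ problem.

**Theorem 2.** *Suppose that some static gain $F_0$ stabilizes the continuous-time plant with $\mathcal H_\infty$ norm less than $\gamma$. Then*

$$\lim_{\eta\to0}J_{\rm NN}^\eta(\gamma)=J_*(\gamma).$$

*The limit is approached by controllers with strictly triangular $D$ whose activations are shifted ReLUs and two saturations.*

We use the strict bounded real lemma (Zhou, Doyle and Glover, 1996). It states that $\mathcal A$ is Hurwitz and the constraint in (10) holds if and only if some $P\succ0$ satisfies

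$$\mathcal A^\top P+P\mathcal A+PGP+\gamma^{-2}\mathcal C_e^\top\mathcal C_e\prec0. \tag{11}$$

### 4.2 Proof of the Lower Bound

For small $\eta$, the gain $F_0$ also stabilizes (8) with gain less than $\gamma$. Indeed, in the variables $(\sqrt\eta\,x,d)$ its discrete dissipation inequality differs from the strict continuous one by $O(\eta)$. Fix such an $\eta$ and a certified $K$, with smooth activations by Lemma 1(iii).

For each stationary signal $a$, put $a^{(k)}(\xi)=\mathbb E[a_k\mid\omega_0=\xi]-\mathbb Ea_k$. These functions satisfy the linear plant equations, with $x^{(0)}=0$, $u^{(0)}=0$ and $x^{(1)}=\sqrt\eta B_d\xi$. The functions $f_k=u^{(k)}-F_0x^{(k)}$ have mean zero, have entries in $\mathcal F$, and satisfy $\sup|f_k'|\le Ce^{-ck}$. Consider the control law

$$u_t=F_0x_t+\sum_{k\ge1}f_k(d_{t-k}). \tag{12}$$

It produces the output $\sum_kz^{(k)}(d_{t-k})$. This is the orthogonal projection of the original $z_t$ onto sums of centered functions of single noise samples. Hence the cost of (12) is at most $J(K)$.

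Next, drive the variational loop from rest with inputs $\tau_t(\omega_t)$, where the $\tau_t\in L^2(\mu)$ are arbitrary. Its mean performance output is

$$(\mathcal T\tau)_t=\sum_{k\ge1}\mathbb E\big[(e^{(k)})'(\xi)\,\tau_{t-k}(\xi)\big].$$

The variational loop has gain at most $\gamma$ for each $\omega$. By Jensen's inequality, $\mathcal T:\ell^2(L^2(\mu))\to\ell^2$ has norm at most $\gamma$.

The operator $\mathcal T$ is affine in $(f_k)$ and has norm less than $\gamma$ at $f=0$. Multiply all $f_k$ by a factor slightly below one, and then discard those with sufficiently large $k$. This makes the norm less than $\gamma$ and changes the cost arbitrarily little.

Realize the truncated law by $\chi_j^+=\chi_{j+1}+f_j(d)$ and $u=F_0x+\chi_1$. Its loop has the form (9) for a feature design with $I+\eta\mathcal A$ Schur, so $\mathcal A$ is Hurwitz. At the point $1+\eta\lambda$, the transfer function of $\mathcal T$ has the same norm as $\mathcal C_e(\lambda I-\mathcal A)^{-1}G^{1/2}$. Since $\operatorname{Re}\lambda\ge0$ implies $|1+\eta\lambda|\ge1$, the design is feasible in (10).

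The stationary covariance $Y_\eta$ of (9) satisfies

$$\mathcal AY_\eta+Y_\eta\mathcal A^\top+\Sigma=-\eta\mathcal AY_\eta\mathcal A^\top\preceq0. \tag{13}$$

Thus $Y_\eta$ dominates the continuous-time Gramian $Y_0$, and the objective in (10) is at most the discrete cost. It follows that $J_*(\gamma)\le J(K)$. ∎

### 4.3 Proof of the Upper Bound

The loop (9) need not be certified, since (11) controls only the mean square of $b'$. We add feedback inside the network that makes the inequality hold for all slopes, and we cancel the average effect of that feedback with a linear term.

Fix a feasible design. Choose $\gamma_1<\gamma$ and $P\succ0$ such that (11) holds with $\gamma_1$.

*Step 1: piecewise linear features.* Approximate the entries of $h$ in $\mathcal F_0$, replace their derivatives by step functions on a fine grid, and recenter. With arbitrarily small changes in $\Sigma$ and $G$, we may assume

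$$b(\xi)=\text{const}+a_0\xi+\sum_{\ell=1}^La_\ell(\xi-t_\ell)_+ .$$

Here $a_0=(B_d,0)$, the other $a_\ell$ have zero $x$-block, and the knots $t_1<\dots<t_L$ are not atoms of $\mu$. The sum $\sum_{\ell\ge1}|a_\ell|^2$ can be made arbitrarily small, because these $a_\ell$ are increments of a smooth compactly supported function.

*Step 2: a ReLU chain.* Set $t_0=0$. For a vector $q$ of the size of $X$, define

$$w_0=\xi-a_0^\top q,\qquad v_\ell=w_{\ell-1}-a_\ell^\top q,\qquad w_\ell=(v_\ell-t_\ell+t_{\ell-1})_+ .$$

At $q=0$ we have $w_\ell=(\xi-t_\ell)_+$ for $\ell\ge1$. Now subtract from each $v_\ell$ and $w_\ell$ its value at $(\xi,q)=0$. The linear equations are unchanged, and the activations become shifted ReLUs that vanish at zero. Put

$$p(\xi,q)=a_0\big(\xi-\tfrac12a_0^\top q\big)+\sum_{\ell=1}^La_\ell w_\ell ,$$

so that $p(\xi,0)=b(\xi)-b(0)$. For arbitrary values of $w_1,\dots,w_L$, telescoping gives

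$$2q^\top p+\sum_{\ell=1}^L2w_\ell(v_\ell-w_\ell)=\xi^2-w_L^2-\sum_{\ell=1}^L(w_\ell-w_{\ell-1})^2. \tag{14}$$

Let $\beta_\ell=a_0+\dots+a_\ell$. If $\xi$ is not a knot, then $\partial_qw_\ell=-\mathbf 1_{\{\xi>t_\ell\}}\beta_\ell^\top$ at $q=0$. Since $p$ is Lipschitz, dominated convergence gives

$$\mathbb E[p(\xi,q)-p(\xi,0)]=-Nq+o(|q|),\qquad N=\tfrac12a_0a_0^\top+\sum_{\ell=1}^L\Pr(\xi>t_\ell)\,a_\ell\beta_\ell^\top. \tag{15}$$

Using $a_\ell\beta_\ell^\top+\beta_\ell a_\ell^\top=\beta_\ell\beta_\ell^\top-\beta_{\ell-1}\beta_{\ell-1}^\top+a_\ell a_\ell^\top$, we obtain

$$N+N^\top=G+\sum_{\ell=1}^L\Pr(\xi>t_\ell)\,a_\ell a_\ell^\top .$$

For a fine enough approximation in Step 1, (11) therefore gives

$$(\mathcal A+NP)^\top P+P(\mathcal A+NP)+\gamma_1^{-2}\mathcal C_e^\top\mathcal C_e\prec0. \tag{16}$$

*Step 3: the missing constant.* Model (2) has no constant input, so we generate $b(0)$ from the noise. Add a state $g$ and a neuron

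$$w_a=\min(d_+,1),\qquad g^+=(1-\eta)g+\eta w_a ,$$

and let $\bar g=\mathbb E\min(\xi_+,1)>0$. Choose $\nu>0$ with $\gamma_1^2(1+3\nu^2)<\gamma^2$. Set $a_b=2b(0)/(\nu\bar g)$ and add the neuron

$$v_b=\nu g-a_b^\top q,\qquad w_b=\min\big((v_b)_+,\nu\bar g/2\big).$$

Then $a_bw_b=b(0)$ on a fixed neighborhood of $(g,q)=(\bar g,0)$. Consider the loop

$$X^+=X+\eta(\mathcal A+NP)X+\sqrt\eta\,\big[p(d,q)+a_bw_b\big],\qquad q=\sqrt\eta\,PX. \tag{17}$$

In its $x$-block the terms involving $q$ cancel. That block is exactly the plant (8) with $u=FX$.

*Step 4: the certificate.* Put $Z=\sqrt\eta X$, and let $w$ collect all neuron outputs. Then $e=\mathcal C_eZ$ and $X^+=X+\sqrt\eta f$, where $f$ is linear in $(Z,d,w)$ with coefficients independent of $\eta$. The increment of $X^\top PX$ is $2Z^\top Pf+\eta f^\top Pf$.

For $\eta\le1$ and arbitrary $w_a,w_b$,

$$\begin{aligned}2q^\top a_bw_b+2w_b(v_b-w_b)&\le\nu^2g^2-w_b^2,\\ \big((g^+)^2-g^2\big)/\eta&\le w_a^2-g^2,\\ 2w_a(d-w_a)&\le d^2-w_a^2.\end{aligned}$$

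Take $S=\gamma_1^2(X^\top PX+2\nu^2g^2/\eta)$. Give $w_a$ the multiplier $3\nu^2\gamma_1^2$ and every other neuron the multiplier $\gamma_1^2$. Combining the three inequalities with (14) and (16) yields

$$S^+-S+2w^\top\Lambda(v-w)\le s_\gamma(d,e)-\varepsilon\big(|Z|^2+g^2+d^2+|w|^2\big)+\gamma_1^2\eta f^\top Pf, \tag{18}$$

with $\varepsilon$ independent of $\eta$. For small $\eta$, the last term is absorbed by halving $\varepsilon$. Setting $X$, $g$ and $d$ to zero then proves (3).

*Step 5: implementation from $y=x$.* Write $\Xi=(X,g)$. The controller stores the previous value $\Xi^-$ and decomposes

$$x-x^--\eta(Ax^-+B_uFX^-)=\sqrt\eta\,B_dd^-+x_\perp,\qquad x_\perp\perp B_d .$$

It evaluates the network at $(\Xi^-,d^-)$ to obtain the current $(\chi,g)$, and outputs $u=FX$. This controller has the form (2). After one step, $x_\perp=0$ and $d^-$ is the previous disturbance, so the loop reproduces (17).

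In the closed-loop coordinates $(\Xi^-,d^-,x_\perp)$, the next state is $(\Xi,d,0)$. Use the storage function

$$S(\Xi^-)-|e(\Xi^-)|^2+\gamma^2(d^-)^2+C|x_\perp|^2 .$$

It is positive definite, by (18) at $d=0$, $w=0$. When $x_\perp=0$, inequality (4) for this storage is (18) at the previous step, which is strict in $(\Xi^-,d^-,w)$. The current disturbance cancels from both sides. For large $C$, the terms involving $x_\perp$ are therefore absorbed, and the controller is certified.

*Step 6: the cost.* Write (17) as

$$X^+=X+\eta\mathcal AX+\sqrt\eta\,[b(d)+r(X,g,d)],$$

and let $\bar r(X,g)=\mathbb E\,r(X,g,\xi)$. Lipschitz continuity of $p$ gives $|r-\bar r|\le C\sqrt\eta|X|$. By (15),

$$\bar r=r_0(q)+a_bw_b-b(0),\qquad |r_0(q)|\le C|q|,\quad r_0(q)=o(|q|).$$

Let $\hat X$ be the stationary solution of (9) with the same noise. It is a sum of the independent centered vectors $b(\omega_{-t-1})$ with weights $\sqrt\eta(I+\eta\mathcal A)^t$. The squared norms of these weights have a sum bounded uniformly in small $\eta$.

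Split $b$ into a bounded centered part and a part small in $L^2$. The first contributes a sum with uniformly bounded fourth moment, and the second contributes a sum uniformly small in $L^2$. Hence $|\hat X|^2$ is uniformly integrable as $\eta\to0$. Similarly, $\mathbb E|g-\bar g|^4=O(\eta^2)$.

At $q=\sqrt\eta P\hat X$, it follows that $\|r_0(q)\|^2=o(\eta)$ and $\Pr(a_bw_b\ne b(0))=o(\eta)$. As $w_b$ is bounded,

$$\|\bar r(\hat X,g)\|^2=o(\eta). \tag{19}$$

Let $\tilde X=X-\hat X$ in stationarity, and measure vectors in the norm defined by $P$. Applied to differences, (18) shows that the update (17) contracts $X$ by a factor $1-c\eta$ for fixed $(g,d)$. Comparing the updates at $X$ and $\hat X$ gives

$$\big|\mathbb E[\tilde X^+\mid\text{past}]\big|\le(1-c\eta)|\tilde X|+\sqrt\eta\,|\bar r(\hat X,g)| .$$

The deviation of $\tilde X^+$ from this conditional mean is $\sqrt\eta(r-\bar r)$, evaluated at $X$, and is at most $C\eta|X|$. By stationarity and convexity of the square,

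$$\|\tilde X\|^2\le(1-c\eta)\|\tilde X\|^2+c^{-1}\|\bar r(\hat X,g)\|^2+C\eta^2\big(\|\tilde X\|^2+\|\hat X\|^2\big).$$

Together with (19), this gives $\|\tilde X\|\to0$. By (13), the covariance of $\hat X$ tends to $Y_0$. The cost of the certified controller therefore tends to the objective in (10). Taking the infimum over designs completes the proof of Theorem 2. ∎

## 5 Sharp Comparison with LTI Controllers

For $\alpha,\beta>0$, consider the statement

$$J_{\rm LTI}(\beta\gamma)\le\alpha^2J_{\rm NN}(\gamma)\qquad\text{for all }\gamma>0. \tag{20}$$

**Theorem 3.** *Let $\mu$ be any law with mean zero and variance one.*

*(a) Statement (20) holds for all state-feedback plants if and only if*

$$\inf_{h\in\mathcal F}\big\{\alpha\|\xi-h(\xi)\|+\beta\|h'\|\big\}\ge1 .$$

*If this condition fails, (20) fails for a first-order plant without uncertainty.*

*(b) Statement (20) holds for all plants if and only if $\beta\ge1$ and $\alpha^2\ge\mathcal I(\mu)$.*

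**Proof.** *Necessity in (a).* For $a>0$ and $a\eta<1$, take the following instance of (8):

$$x^+=(1-a\eta)x+\sqrt{2a\eta}\,(d-e),\qquad e=\sqrt\eta\,u,\qquad z=y=x. \tag{21}$$

The filter from $d-e$ to $x$ has $\mathcal H_2$ norm at least one. For an LTI controller certified with gain $\beta\gamma$, the response from $d$ to $d-e$ has modulus at least $1-\beta\gamma$ at every frequency. Thus $J_{\rm LTI}(\beta\gamma)^{1/2}\ge1-\beta\gamma$.

Take $h\in\mathcal F$. We may assume $\mathbb Eh=0$, since centering does not increase $\|\xi-h\|$. Use the feature design with scalar $\chi$, $A_\chi X=-\chi$ and $u=\chi$. The norm in the constraint of (10) is $\|h'\|$, and the response at $z$ is

$$\frac{\sqrt{2a}}{\lambda+a}\Big[\xi-h(\xi)+\frac{\lambda}{\lambda+1}h(\xi)\Big].$$

For $\gamma>\|h'\|$, it follows that $J_*(\gamma)^{1/2}\le\|\xi-h\|+\sqrt a\,\|h\|$. Theorem 2 applies with $F_0=0$, so (20) implies

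$$1-\beta\gamma\le\alpha\big(\|\xi-h\|+\sqrt a\,\|h\|\big).$$

Letting $a\to0$ and $\gamma\downarrow\|h'\|$ gives (7).

*Necessity in (b).* Taking $h(\xi)=\xi$ in (7) gives $\beta\ge1$. To bound $\alpha$, we use classical location estimation. Consider the plant with no state, disturbance $(d_0,\dots,d_n)$, and

$$y_i=Rn^{-1/2}d_0+d_i\quad(1\le i\le n),\qquad z=\sqrt n\,u-Rd_0,\qquad e=0 .$$

Past measurements are independent of the present disturbance. Linear least squares therefore gives $J_{\rm LTI}\ge R^2/(1+R^2)$.

Take $h\in\mathcal F_0$ with $\mathbb Eh=0$ and $\mathbb Eh'=1$. Put $m=n^{-1}\sum_ih(y_i)$ and $u=\psi(m)$, where $\psi$ is Lipschitz, equals the identity near zero, and satisfies $\psi(h(0))=0$.

Any Lipschitz function vanishing at zero is a multiple of $2\phi(v)-v$ for an admissible activation $\phi$. Applying this to $h-h(0)$ and $\psi(h(0)+\cdot)$ puts the controller in the form (2), with $D$ strictly triangular. A suitable diagonal $\Lambda$ then satisfies (3), and a small multiple of it satisfies (4).

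The mean value theorem, uniform continuity of $h'$, the law of large numbers and dominated convergence give

$$\Big\|\sqrt n\,m-Rd_0-n^{-1/2}\sum_{i=1}^nh(d_i)\Big\|\to0 .$$

Since $h$ is bounded, $nm^2$ is uniformly integrable. Hence $\sqrt n\,\|\psi(m)-m\|\to0$, and the network cost tends to $\|h\|^2$. Letting $n\to\infty$ and then $R\to\infty$ in (20) gives $\alpha^2\|h\|^2\ge1$. Centering, scaling and density now give $\alpha^2\ge\mathcal I(\mu)$.

*Sufficiency.* For (a), combine Lemma 2 with Theorem 1(b). For (b), apply Theorem 1(a) to the Stein pair $(\rho,1)$ with $\|\rho\|^2=\mathcal I(\mu)$. In both cases, a certificate remains valid when the gain bound is increased. ∎

**Corollary 1.** *The equality $J_{\rm NN}(s)=J_{\rm LTI}(s)$ holds for all plants and supply rates of Section 2 if and only if $\mu$ is Gaussian. For every other $\mu$, it fails for a gain bound on a first-order state-feedback plant.*

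**Proof.** For Gaussian noise, $(\xi,1)$ is a Stein pair, and Theorem 1(a) gives equality.

Conversely, suppose that equality holds on first-order state-feedback plants. Theorem 3(a) and Lemma 2 give a Stein pair with both norms at most one. Since $\mathbb E[\rho\xi]=\mathbb E\tau=1$, equality in the Cauchy–Schwarz inequality forces $\rho=\xi$ and $\tau=1$. Testing (6) on sines and cosines shows that the characteristic function satisfies $\varphi'(t)=-t\varphi(t)$. Thus $\mu$ is Gaussian. ∎

### 5.1 Common Noise Laws

For $\alpha=1$, the same argument forces $\rho=\xi$. The least gain factor $\beta$ that removes the advantage on all state-feedback plants is therefore the $L^2$ norm of the Stein kernel. For a density $f$ that is positive on an interval and zero outside it, this kernel is $\tau(x)=f(x)^{-1}\int_x^\infty tf(t)\,dt$. Direct calculation gives the following sharp constants.

| Noise law | Cost factor at equal gain, all plants | Gain factor at equal cost, state feedback |
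|---|---|---|
| Gaussian | $1$ | $1$ |
| Laplace | $2$ | $\sqrt{5/4}$ |
| Uniform | $\infty$ | $\sqrt{6/5}$ |
| Centered exponential | $\infty$ | $\sqrt2$ |
| Equiprobable $\pm1$ | $\infty$ | $\infty$ |

Every isotropic log-concave law on $\mathbb R^n$ has a symmetric Stein kernel with $\mathbb E\operatorname{tr}\tau^2\le2n$ (Chen and Klartag, 2026, Remark 4.1; Liu, 2026, Corollary 4.3). Taking $n=1$ shows that, under state feedback and log-concave noise, a certified network is worth at most a factor $\sqrt2$ in gain.

For $\pm1$ noise, no pair $(\alpha,\beta)$ works. A function with $h(\pm1)=\pm1$ and $h'(\pm1)=0$ makes the left side of (7) zero.

### 5.2 Uniform Noise

A small advantage in gain can be a large advantage in cost. Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$. On this interval, take

$$h(\xi)=\xi-\frac{\sqrt3\,\sinh(t\xi/\sqrt3)}{t\cosh t},$$

and extend it by constants. Integration gives

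$$\|\xi-h\|^2\le\frac3{2t^3},\qquad \|h'\|^2=1-\frac{3\tanh t}{2t}+\frac1{2\cosh^2t}.$$

For $t=30$ we have $\|h'\|<0.975$. On the plant (21) with $\gamma=0.975$, every certified LTI controller costs at least $6.25\cdot10^{-4}$. For small $a$, and then small $\eta$, a certified network costs less than $5.6\cdot10^{-5}$. The ratio exceeds eleven. Yet for this noise law, relaxing the gain bound by $9.6\%$ lets LTI controllers match certified networks on every state-feedback plant.

## 6 Conclusion

For linear training models with i.i.d. noise and steady-state quadratic cost, we showed that a certified network improves on LTI controllers of unrestricted order only by exploiting non-Gaussian noise. We found the exact limits of this improvement that hold uniformly over plants. We also identified the optimal network cost for the rapidly sampled state-feedback plants of Section 4.

The results do not cover nonlinear training models, non-quadratic or transient rewards, or fixed controller order, so they do not bound the improvements measured by Junnarkar, Arcak and Seiler (2024). Theorem 1 applies to every slope-restricted activation, whereas the sharpness constructions choose their activations. We have not determined whether bias-free tanh networks attain the same limits.
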